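\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\one}{\mathbf{1}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\leps}{\log\frac{1}{\epsilon}}

\begin{document}

\title{Tight and nearly tight worst-case bounds for\\
rounded decomposed Newton's method on\\ monotone polynomial systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The termination probabilities of recursive Markov chains and related
models form the least fixed point (LFP) $q^*$ of a monotone polynomial
system (MPS). Stewart, Etessami and Yannakakis bounded the number of
iterations, and of bits of precision, that rounded decomposed Newton's
method needs to approximate $q^*$ within additive error $\epsilon$. For
quadratic systems in $n$ variables their worst-case bounds grow like $4^n$
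when $q^*\le\one$, and like $10^n$ in general. The known bad examples need
about $2^n$ iterations. We show that $2^n$ is the true exponential rate.

Consider a quadratic MPS with a finite positive LFP, with $k\le n$
nonlinear equations, and with rational coefficients of total length at most
$L$ bits. If $q^*\le\one$, as for termination probabilities, then
$2^k(\leps+O(L))$ iterations per strongly connected component suffice, with
the same bound on the precision. For arbitrary $q^*$ we prove the two
bounds $2^c\leps+O((k+1)2^kL)$ and $O(2^{\log^*k}(2^c\leps+2^kL))$, where
$c$ is the nesting depth of the critical components. Conversely, for
$1\le c<k$, $L\ge24k$ and $\epsilon\le1/2$, the method can need
$\Omega(2^c\leps+2^kL)$ iterations and bits, and for $c=k-1$ this happens
with $q^*\le\one$. In this range the worst case is thus determined up to a
constant factor when $q^*\le\one$, and up to a factor $O(2^{\log^*k})$ in
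general.
\end{abstract}

\section{Introduction}

Recursive Markov chains, probabilistic pushdown automata, stochastic
context-free grammars and quasi-birth-death processes are finite
descriptions of infinite probabilistic systems \cite{EY,EKM,EWY}. Their
quantitative analysis usually begins with the \emph{termination
probabilities}. These form the least nonnegative solution $q^*$ of a system
$x=P(x)$ of $n$ equations in $n$ variables, in which every $P_i$ is a
polynomial with nonnegative coefficients. Such a system is a \emph{monotone
polynomial system} (MPS), and $q^*$ is its \emph{least fixed point} (LFP).

The LFP can be irrational, so one asks for an approximation within a given
error $\epsilon$. The standard method splits the variables into strongly
connected components (SCCs) and runs Newton's method on each of them, from
the bottom up. On a Turing machine the iterates must also be rounded. The
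resulting algorithm, called R-DNM, has two parameters: the number $g$ of
iterations per nonlinear SCC, and the number $h$ of bits kept after the
binary point. This paper asks how large $g$ and $h$ have to be in the worst
case. As usual, we take the system to be quadratic, with rational
coefficients and a finite LFP $q^*>0$.

\medskip
{\bf Previous Work.}
Etessami and Yannakakis \cite{EY} introduced the decomposed method and
proved that it converges. They also showed that approximating $q^*$ is
PosSLP-hard, which makes polynomial time in the Turing model unlikely for
general MPSs. Esparza, Kiefer and Luttenberger \cite{EKL} proved that
convergence is eventually linear, and bounded the length of the initial
phase for strongly connected systems. They also gave systems that need about
$2^n$ iterations for each bit of accuracy.

The first bounds for all MPSs in terms of the encoding size $|P|$ are due to
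Stewart, Etessami and Yannakakis \cite{SEY}. Let $d$ be the largest number
of SCCs on a path in the DAG of SCCs, and $f$ the largest number of
nonlinear ones. They showed that it is enough to take $g$ and $h$ equal to
\begin{align}
&2^f\leps+O\bigl(2^f\,2^n\,nd\,|P|\bigr)
   &&\text{if } q^*\le\one, \label{eq:old1}\\
&2^f\leps+O\bigl(2^f\,5^n\,n^2d\,(|P|+n\log n)\bigr)
   &&\text{in general.} \label{eq:old2}
\end{align}
Since $f$ can be as large as $n$, these expressions grow like $4^n$ and
$10^n$. They are derived from a finer bound that involves the extreme
coordinates of $q^*$, and that bound gives polynomial time for probabilistic
one-counter automata. We know of no published improvement of
(\ref{eq:old1}) or (\ref{eq:old2}).

More is known for grammars. Their termination probabilities can be
approximated in polynomial time \cite{ESY12}. For the product of a grammar
with a deterministic finite automaton, \cite{ESY13} gives a bound that is
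exponential only in the \emph{critical depth} of the grammar. An SCC is
critical if its Jacobian at $q^*$ has spectral radius $1$, and the critical
depth $c\le f$ is the largest number of critical SCCs on a path.

\medskip
{\bf Our Results.}
We close the exponential gap between the upper and lower bounds, without
changing the algorithm. Let $k\le n$ be the number of equations of degree
two, and let $L\le|P|$ be the total bit length of the coefficients. We prove
that R-DNM has error at most $\epsilon$ if $g\ge h-1$ and $h$ is at least
one of the following (Theorems \ref{thm:prob} and \ref{thm:gen}):
\begin{align}
&2^k\bigl(\leps+86L\bigr) &&\text{if } q^*\le\one, \label{eq:new1}\\
&2^c\leps+(8k+451)\,2^kL &&\text{in general,} \label{eq:new2}\\
&2^{\log^*k+3}\bigl(2^c\leps+480\cdot2^kL\bigr) &&\text{in general.}
 \label{eq:new3}
\end{align}
Up to a constant factor, (\ref{eq:new2}) is never larger than
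(\ref{eq:old1}) or (\ref{eq:old2}). It removes the factor $2^f$ from the
initial phase, replaces $5^n$ by $2^k$, and lowers the cost of each further
bit from $2^f$ to $2^c$. We also replace the factor $dn$ that multiplies
$\log(1/q^*_{\min})$ and $\log q^*_{\max}$ in the finer bound of \cite{SEY}
by $k$. We have not optimized the constants.

In the other direction, for $1\le c<k$, every size bound $L\ge24k$ and
$\epsilon\le1/2$, there are systems on which R-DNM needs
$\min\{2g,h\}\ge2^c\leps+2^kL/12$. For $c=k-1$ they have $q^*\le\one$
(Theorem \ref{thm:low}). In this range, therefore, (\ref{eq:new1}) is
optimal up to a constant factor, jointly in $k$, $L$ and $\epsilon$. The
coefficient $2^c$ in (\ref{eq:new2}) is exactly optimal for the precision,
and (\ref{eq:new3}) is optimal up to a factor $O(2^{\log^*k})$. We do not
know whether this last factor is needed. The lower bounds concern R-DNM
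only.

Convergence can be slow for two reasons. A critical SCC can turn an error
$E$ in its inputs into an error $\sqrt E$. Also, quantities such as
$q^*_{\min}$ can be doubly exponentially small, and errors are then
amplified by doubly exponential factors. Each effect alone can cost $2^n$,
and (\ref{eq:old1}) multiplies the two costs. Our main observation is that
they cannot both be large. If there are $\nu$ critical SCCs, then $q^*$ is a
complex zero of $x-P(x)$ of multiplicity at least $2^\nu$. The arithmetic
B\'ezout inequality bounds the \emph{product} of the multiplicity and the
height of a zero. So a critical SCC, while doubling the first cost, halves
the bound on the second. For (\ref{eq:new1}) we use a separate idea: we
scale the constant terms by a parameter $t$, fix one coordinate of the
solution at a rational value, and treat $t$ as the unknown.

Section \ref{sec:def} sets up notation and bounds the size of the LFP.
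Section \ref{sec:scc} treats a single SCC, Section \ref{sec:gen} proves the
upper bounds, and Section \ref{sec:low} the lower bounds. The proofs of
Theorems \ref{thm:size}--\ref{thm:scale} are given in the appendix.

\section{Definitions and Background}\label{sec:def}

Vectors are compared coordinatewise, and $u<v$ means strict inequality in
every coordinate. We write $\|\cdot\|$ for the maximum norm and the matrix
norm it induces, and $\rho$ for the spectral radius. For a polynomial $G$,
$\|G\|_1$ is the sum of the absolute values of its coefficients. Logarithms
are to base $2$, and $\log^*k$ is the number of times one must take the
logarithm of $k$ to reach a value at most $1$. We always assume
$0<\epsilon<1$.

If an MPS has a nonnegative solution, its LFP is the limit of the increasing
sequence $P^j(0)$. In polynomial time one can reduce all degrees to at most
two, with a linear increase in size, and delete the variables whose value is
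$0$ \cite{EY,ESY12}. Following \cite{SEY}, we suppose that this has been
done.
\begin{quote}
\emph{In all statements below, $x=P(x)$ is an MPS of degree at most two,
with rational coefficients and a finite LFP $q^*>0$. All parameters refer to
this system.}
\end{quote}
We write $B(x)$ for the Jacobian matrix of $P$.

Equation $i$ is \emph{quadratic} if $P_i$ has degree two, and $k$ is the
number of quadratic equations. Let $L_i$ be the total number of bits in the
numerators and denominators of the nonzero coefficients of $P_i$, including
its constant term, and let $L=\sum_iL_i$. For a set $S$ of variables, $k_S$
and $L_S$ are the corresponding totals over $S$. We have $L_i\ge2$, and
every nonzero coefficient of $P_i$ is at least $2^{-L_i}$. Let $N_i$ be the
product of the denominators in $P_i$. Then $F_i=N_i(x_i-P_i)$ is a nonzero
integer polynomial, and
\begin{equation}\label{eq:len}
\|F_i\|_1\le N_i(1+P_i(\one))\le\prod(u+w)\le2^{L_i},
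\end{equation}
where the product ranges over the nonzero coefficients $u/w$ of $P_i$.

The \emph{dependency graph} has an edge from $i$ to $j$ if $x_j$ occurs in
$P_i$. Let $H_P$ be the DAG of its SCCs. For an SCC $S$, let $D(S)$ be the
set of variables outside $S$ that can be reached from $S$. The equations of
$D(S)$, and those of $S\cup D(S)$, form MPSs whose LFPs are restrictions of
$q^*$. Moreover, $q^*_S$ is the LFP of $x_S=P_S(x_S,q^*_{D(S)})$. We call
$S$ \emph{linear} if this last system is linear in $x_S$, and
\emph{nonlinear} otherwise. A linear SCC may contain quadratic equations.
Let $B_S$ be the $S\times S$ block of $B(q^*)$. It is irreducible, unless
$S$ is a single variable without a loop, in which case $B_S=0$.

\begin{lemma}[{\cite[Appendix A.1]{SEY}, after \cite{EY}}]\label{lem:rho}
For every SCC $S$ we have $\rho(B_S)\le1$. If $0\le z<q^*_S$ and
$0\le y\le q^*_{D(S)}$, then
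$\rho\bigl(\frac{\partial P_S}{\partial x_S}(z,y)\bigr)<1$.
\end{lemma}

The cited statement is the case $y=q^*_{D(S)}$; lowering $y$ can only lower
the matrix. An SCC is \emph{critical} if $\rho(B_S)=1$. By the lemma,
critical SCCs are nonlinear. The \emph{critical depth} $c$ and the
\emph{nonlinear depth} $f$ are the largest numbers of critical and of
nonlinear SCCs on a path of $H_P$. Thus $c\le f\le k$.

\begin{definition}[R-DNM \cite{SEY}]
Let $g,h$ be positive integers. The \emph{rounded-down decomposed Newton's
method} computes a vector $\tilde q$, one SCC at a time, from the bottom of
$H_P$ upwards. For an SCC $S$, put $\hat P(z)=P_S(z,\tilde q_{D(S)})$, let
$\hat B$ be its Jacobian, and put
\[
\N(z)=z+(I-\hat B(z))^{-1}(\hat P(z)-z).
\]
One iteration replaces $z$ by $\max\{\N(z),0\}$, with each coordinate
rounded down to a multiple of $2^{-h}$. Starting from $z=0$, the method
performs one iteration if $S$ is linear and $g$ iterations otherwise. The
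result is $\tilde q_S$.
\end{definition}

\noindent{\bf Heights and multiplicities.}
For an algebraic point $\xi\in\mathbb C^m$, let $\hgt(\xi)\ge0$ be the
absolute logarithmic Weil height of $(1:\xi_1:\dots:\xi_m)$; see \cite{BG}.
We use the following form of the B\'ezout inequality and of its arithmetic
counterpart. It allows the system to have other, non-isolated zeros.

\begin{proposition}[{\cite[Theorem 2.9, Corollaries 6.8 and 6.9]{MS}}]
\label{prop:bezout}
Let $G_1,\dots,G_m$ be nonzero polynomials in $\mathbb Z[x_1,\dots,x_m]$, of
degrees at most $d_1,\dots,d_m\ge1$. Put $\mathcal D=\prod_id_i$ and
$\tau=\sum_i\log\|G_i\|_1$. Let $Z$ be the set of their isolated common
zeros in $(\mathbb C\setminus\{0\})^m$, and let $\mu(\xi)$ be the
multiplicity of $\xi\in Z$. Then
\[
\sum_{\xi\in Z}\mu(\xi)\le\mathcal D
\qquad\text{and}\qquad
\sum_{\xi\in Z}\mu(\xi)\hgt(\xi)\le\mathcal D\tau .
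\]
\end{proposition}

This gives a gap theorem in the tradition of Canny \cite{Canny} and of the
aggregate root bounds of \cite{EMT}. For us the important feature is the
division by $\mu(\xi)$.

\begin{lemma}\label{lem:gap}
In this setting, let $\xi\in Z$ and $G\in\mathbb Z[x_1,\dots,x_m]$, with
$G(\xi)\ne0$. Then
\[
\bigl|\log|G(\xi)|\bigr|\le
\frac{\mathcal D}{\mu(\xi)}\bigl(\log\|G\|_1+\tau\deg G\bigr).
\]
\end{lemma}
\begin{proof}
Let $N=[\mathbb Q(\xi):\mathbb Q]$. The $N$ conjugates of $\xi$ lie in $Z$
and have the same height and multiplicity. Hence $N\le\mathcal D/\mu(\xi)$
and $N\hgt(\xi)\le\mathcal D\tau/\mu(\xi)$. Now combine Liouville's
inequality $|\log|G(\xi)||\le N\hgt(G(\xi))$ with the standard estimate
$\hgt(G(\xi))\le\log\|G\|_1+\hgt(\xi)\deg G$ \cite[Chapter 1]{BG}. \qed
\end{proof}

\noindent{\bf The size of the LFP.}
The next theorem expresses the trade-off described in the introduction.

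\begin{theorem}\label{thm:size}
Suppose that $x=P(x)$ has $\nu$ critical SCCs. Then $q^*$ is an isolated
zero of $x-P(x)$ in $\mathbb C^n$, of multiplicity at least $2^\nu$, and
\[
|\log q^*_i|\le2^{k-\nu}L\qquad\text{for all } i .
\]
\end{theorem}

For comparison, Theorem 1 of \cite{SEY} bounds $\log(1/q^*_{\min})$ by
$2^n|P|$. It bounds $\log q^*_{\max}$ by $5^n$ times a polynomial in $|P|$,
using the estimates of \cite{HKLMT} for isolated real zeros.

\section{Strongly Connected Components}\label{sec:scc}

We summarize the numerical data of an SCC by one number. The \emph{weight}
of a path in $S$ is the product of the entries of $B_S$ along its edges.

\begin{definition}
The \emph{scale} $\omega_S$ of an SCC $S$ is the least real $\omega$ with
the following properties.
\begin{itemize}
\item[(S1)] $\omega\ge L_S$.
\item[(S2)] If $k_S\ge1$, then $|\log q^*_j|\le\omega$ for all
$j\in S\cup D(S)$.
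\item[(S3)] For all $i,j\in S$, some simple path in $S$ from $i$ to $j$ has
weight at least $2^{-\omega}$.
\end{itemize}
If $S$ is not critical, we also put $\kappa_S=\|(I-B_S)^{-1}\|\ge1$.
\end{definition}

By (S1), $\omega_S\ge2|S|\ge2$. The following theorem is a version of
Theorem 2 of \cite{SEY}, and its proof has the same Perron--Frobenius
outline. The difference is that its constants depend on the scale, where
\cite{SEY} has an $n$-th power of $q^*_{\min}$.

\begin{theorem}\label{thm:scc}
Let $S$ be an SCC of scale $\omega$. Let $0\le y\le q^*_{D(S)}$, and put
$E=\|q^*_{D(S)}-y\|$, with $E=0$ if $D(S)$ is empty. Let $q'\le q^*_S$ be
the LFP of $x_S=P_S(x_S,y)$.
\begin{enumerate}
\item The rounded Newton iterates for this system are all defined and lie
between $0$ and $q'$. After one iteration if $S$ is linear, and after
$g\ge h-1$ iterations otherwise, the iterate is within $2^{4\omega-h}$ of
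$q'$.
\item If $S$ is nonlinear, then $\|q^*_S-q'\|\le2^{6\omega}\sqrt E$.
\item If $S$ is not critical, then $\|q^*_S-q'\|\le2^{3\omega}\kappa_SE$.
If $S$ is linear, then moreover $\kappa_S\le2^{7\omega}$.
\end{enumerate}
\end{theorem}

To apply it we need bounds on $\omega_S$ and $\kappa_S$. Let $\bar k_S$ be
the number of quadratic equations in $S\cup D(S)$, let $\nu_S$ be the number
of critical SCCs in $S\cup D(S)$, and put
\[
A_S=2^{\bar k_S-\nu_S},\qquad R=\max_i|\log q^*_i| .
\]
Every critical SCC contains a quadratic equation, so $1\le A_S\le2^k$.

\begin{theorem}\label{thm:scale}
Let $S$ be an SCC.
\begin{enumerate}
\item $\omega_S\le L_S+k_SR$. In particular, $\omega_S=L_S$ if $k_S=0$.
\item $\omega_S\le20A_SL$.
\item If $S$ is nonlinear and not critical, then
$\log\kappa_S\le8k_SA_SL$.
\end{enumerate}
\end{theorem}

Estimating each edge of a path separately by Theorem \ref{thm:size} would
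lose a factor $k_S$ in part 2. The proof avoids this by choosing a path
along which the losses form a geometric series.

\section{General Monotone Polynomial Systems}\label{sec:gen}

By Theorem \ref{thm:scc}(1) and induction along $H_P$, R-DNM is well defined
for all $g$ and $h$, and $0\le\tilde q\le q^*$. It remains to bound
$q^*-\tilde q$.

\subsection{Systems with a bounded LFP}

Put $M=\max\{1,q^*_{\max}\}$. The case $M=1$ of the next theorem is
(\ref{eq:new1}).

\begin{theorem}\label{thm:prob}
If $h\ge2^k\bigl(\log\frac M\epsilon+86L\bigr)$ and $g\ge h-1$, then the
output of R-DNM satisfies $\|q^*-\tilde q\|\le\epsilon$.
\end{theorem}

We charge all errors of the method to a small decrease of the constant
terms. For $0\le t\le1$, let $q(t)$ be the LFP of
\[
P_t(x)=P(x)-(1-t)P(0).
\]
The iterates $P_t^j(0)$ are vectors of polynomials in $t$. They have no
constant term, and their coefficients are nonnegative and nondecreasing in
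$j$. By monotone convergence, each $q_i(t)$ is a power series on $[0,1]$
with nonnegative coefficients, with $q_i(0)=0$ and $q_i(1)=q^*_i>0$. So
$q_i$ is continuous and strictly increasing, its derivative $\dot q_i$ is
positive on $(0,1)$, and
\begin{equation}\label{eq:homog}
q(st)\le s\,q(t)\qquad\text{for } s,t\in[0,1].
\end{equation}

\begin{lemma}\label{lem:holder}
Define $\delta$ by
$\log\frac1\delta=2^k\bigl(L+3+\log\frac M\epsilon\bigr)$. Then
$q(1-\delta)\ge q^*-\epsilon\one$.
\end{lemma}
\begin{proof}
Fix $i$. We may assume $q^*_i>\epsilon$. Put $m=\lceil\leps\rceil$, and let
$r$ be the largest multiple of $2^{-m}$ that is strictly less than $q^*_i$.
Then $r>0$ and $r\ge q^*_i-\epsilon$. There is a $t_0\in(0,1)$ with
$q_i(t_0)=r$, and it suffices to show that $1-t_0\ge\delta$.

The point $(q(t_0),t_0)$ has positive coordinates. It solves the following
$n+1$ equations, with integer coefficients, in the unknowns $(x,t)$:
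\[
N_j\bigl(x_j-P_t(x)_j\bigr)=0\quad(1\le j\le n),\qquad 2^mx_i-2^mr=0 .
\]
We check that it is a nonsingular solution, and hence an isolated one. The
matrix $B(q(t_0))$ is block triangular and $q(t_0)<q^*$, so $I-B(q(t_0))$ is
invertible by Lemma \ref{lem:rho}. Differentiating $q(t)=P_t(q(t))$ gives
$\dot q(t_0)=(I-B(q(t_0)))^{-1}P(0)$. Let $(v,s)$ lie in the kernel of the
Jacobian of the $n+1$ equations. The first $n$ rows give $v=s\,\dot q(t_0)$,
and the last gives $v_i=0$. Since $\dot q_i(t_0)>0$, we get $s=0$ and $v=0$.

The unknown $t$ multiplies only constants. Hence $k$ of the equations have
degree two and the others are linear. By (\ref{eq:len}), the parameter
$\tau$ of Proposition \ref{prop:bezout} is at most
$L+\log(2^m(1+r))\le L+2+\log\frac M\epsilon$. Lemma \ref{lem:gap}, with
$G=1-t$, now gives $\log\frac1{1-t_0}\le2^k(1+\tau)\le\log\frac1\delta$.
\qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:prob}]
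Take $\delta\le1/2$ from Lemma \ref{lem:holder}, and put $t_j=1-j\delta/n$
for $0\le j\le n$. Put $\eta=2^{80\cdot2^kL-h}$. By Theorems
\ref{thm:scc}(1) and \ref{thm:scale}(2), every $\tilde q_S$ is within $\eta$
of the LFP of $x_S=P_S(x_S,\tilde q_{D(S)})$.

The coefficients of $P_{1/2}$ have total length at most $L+n\le2L$. So
Theorem \ref{thm:size} gives $q(1/2)\ge2^{-2\cdot2^kL}\one$. Since
$\log n\le L$ and $3\le2L$, the hypothesis on $h$ implies
$\eta\one\le\frac\delta nq(1/2)$. Also $t_j\le(1-\frac\delta n)t_{j-1}$, so
(\ref{eq:homog}) yields
\begin{equation}\label{eq:step}
q(t_{j-1})-q(t_j)\ge\tfrac\delta n\,q(t_{j-1})\ge\eta\one .
\end{equation}

The \emph{level} of an SCC is the largest number of SCCs on a path of $H_P$
that starts there. We show by induction that $\tilde q_S\ge q_S(t_j)$ when
$S$ has level $j$. The SCCs below $S$ have smaller level, so
$\tilde q_{D(S)}\ge q_{D(S)}(t_{j-1})$; for $j=1$ this is vacuous. Since
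$P\ge P_{t_{j-1}}$, the LFP of $x_S=P_S(x_S,\tilde q_{D(S)})$ is then at
least $q_S(t_{j-1})$. By (\ref{eq:step}),
$\tilde q_S\ge q_S(t_{j-1})-\eta\one\ge q_S(t_j)$.

All levels are at most $n$. Hence
$\tilde q\ge q(1-\delta)\ge q^*-\epsilon\one$. \qed
\end{proof}

\subsection{Systems with an arbitrary LFP}

Since $\log M$ can be of order $2^kL$, Theorem \ref{thm:prob} alone gives a
worst-case bound of order $4^k$. To do better we follow the error through
the SCCs and use multiplicities.

\begin{theorem}\label{thm:gen}
Let $g\ge h-1$. The output of R-DNM satisfies $\|q^*-\tilde q\|\le\epsilon$
under each of the following conditions:
\begin{enumerate}
\item $h\ge2^c\leps+(8k+451)\,2^kL$;
\item $h\ge2^{\log^*k+3}\bigl(2^c\leps+480\cdot2^kL\bigr)$;
\item $h\ge2^f\bigl(\leps+11(L+kR)\bigr)$, where $R=\max_i|\log q^*_i|$.
\end{enumerate}
\end{theorem}

The algorithm does not need to know which SCCs are critical. If no better
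bound on $c$ is available, one can use $f$, which is read off from the
equations.

For a nonlinear SCC that is not critical, Theorem \ref{thm:scc} offers two
estimates. The three parts of Theorem \ref{thm:gen} come from three ways of
choosing between them. Let $\K$ be a set of nonlinear SCCs that contains all
the critical ones. We use the square-root estimate exactly for the members
of $\K$. Let $c_S$ be the largest number of members of $\K$ on a path of
$H_P$ starting at $S$, counting $S$ itself, and let $c_\K=\max_Sc_S$. Put
\[
\gamma_S=\begin{cases}
11\omega_S&\text{if $S$ is linear or } S\in\K,\\
11\omega_S+\log\kappa_S&\text{otherwise.}
\end{cases}
\]
Let $Y_S$ be the maximum of $\sum_T2^{c_T}\gamma_T$ over the paths of $H_P$
starting at $S$, where $T$ ranges over the SCCs on the path. Let
$Y=\max_SY_S$.

\begin{lemma}\label{lem:prop}
If $h\ge2^{c_\K}\leps+Y$ and $g\ge h-1$, then
$\|q^*-\tilde q\|\le\epsilon$.
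\end{lemma}
\begin{proof}
We show by induction on the level of $S$ that
\begin{equation}\label{eq:ind}
\|q^*_S-\tilde q_S\|\le2^{(Y_S-h)/2^{c_S}} .
\end{equation}
By the hypothesis on $h$, the right side is at most $\epsilon$.

Put $Y'=Y_S-2^{c_S}\gamma_S$ and $\theta=2^{(Y'-h)/2^{c_S}}$. Since
$0\le Y'\le h$, we have $2^{-h}\le\theta\le1$. Every SCC $T$ below $S$ has
$Y_T\le Y'$ and $c_T\le c_S$, and it has $c_T\le c_S-1$ if $S\in\K$. By
induction, $E=\|q^*_{D(S)}-\tilde q_{D(S)}\|$ is therefore at most $\theta$,
and at most $\theta^2$ if $S\in\K$.

Apply Theorem \ref{thm:scc} with $y=\tilde q_{D(S)}$, using part 2 if
$S\in\K$ and part 3 otherwise. In each case
$\|q^*_S-q'\|\le2^{\gamma_S-\omega_S}\theta$. Part 1 gives
$\|q'-\tilde q_S\|\le2^{4\omega_S}\theta$. Both bounds are at most
$2^{\gamma_S-1}\theta$, and $2^{\gamma_S}\theta$ is the right side of
(\ref{eq:ind}). \qed
\end{proof}

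\begin{proof}[of Theorem \ref{thm:gen}]
For part 3, let $\K$ consist of all nonlinear SCCs. Then $c_\K=f$, and
$Y\le11\cdot2^f(L+kR)$ by Theorem \ref{thm:scale}(1).

For parts 1 and 2, suppose that every path of $H_P$ contains at most $b$
non-critical members of $\K$. Then $c_\K\le c+b$ and $c_S\le\nu_S+b$. The
second inequality gives
\begin{equation}\label{eq:cancel}
2^{c_S}A_S\le2^{b+\bar k_S},
\end{equation}
in which the critical SCCs have cancelled.

Fix a path of $H_P$, and consider $\sum_S2^{c_S}\gamma_S$ along it. The SCCs
with $k_S=0$ are linear and have $\omega_S=L_S$ and $c_S\le k$. They
contribute at most $11\cdot2^kL$. If $T$ follows $S$ on the path, then
\begin{equation}\label{eq:drop}
\bar k_T\le\bar k_S-k_S .
\end{equation}
So the SCCs with $k_S\ge1$ have distinct values of $\bar k_S$, and the sum
of $2^{\bar k_S}$ over them is at most $2^{k+1}$. By Theorem
\ref{thm:scale}(2) and (\ref{eq:cancel}), their terms $11\omega_S$
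contribute at most $440\cdot2^{b+k}L$. Bounding $\log\kappa_S$ by Theorem
\ref{thm:scale}(3), we obtain
\begin{equation}\label{eq:sum}
\sum_S2^{c_S}\gamma_S\le
2^bL\Bigl(451\cdot2^k+8\,{\sum_S}'\,k_S2^{\bar k_S}\Bigr),
\end{equation}
where $\sum'$ ranges over the nonlinear SCCs on the path that are not in
$\K$.

For part 1, let $\K$ consist of the critical SCCs. Then we can take $b=0$,
and $\sum'k_S2^{\bar k_S}\le k2^k$. Lemma \ref{lem:prop} gives the claim.

For part 2, put $j_S=k-\bar k_S$, and call a nonlinear SCC \emph{large} if
$k_S>2^{j_S/2}$. Let $\K$ consist of the SCCs that are critical or large.
The SCCs in $\sum'$ are not large and have distinct values of $j_S$, so
\[
{\sum_S}'\,k_S2^{\bar k_S}\le2^k\sum_{j\ge0}2^{-j/2}<3.5\cdot2^k .
\]
Thus $Y\le480\cdot2^{b+k}L$ by (\ref{eq:sum}). It remains to show that a
path contains at most $\log^*k+3$ large SCCs. Let $j_1,j_2,\dots$ be their
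values of $j_S$, in order along the path. By (\ref{eq:drop}),
$j_{m+1}>j_m+2^{j_m/2}$. Hence $j_2\ge2$, $j_3\ge5$ and $j_4\ge11$. The
numbers $z_m=j_m/4$ therefore satisfy $z_4\ge2$, and
$z_{m+1}\ge2^{2z_m-2}\ge2^{z_m}$ for $m\ge4$. So for $m\ge4$, $z_m$ is at
least a tower of $m-3$ twos. As $z_m\le k$, this forces $m\le\log^*k+3$.
\qed
\end{proof}

\section{Lower Bounds}\label{sec:low}

We start from a chain of critical equations, as in \cite{EKL} and
\cite{SEY}. We then place an amplifier on top of it, so that the length of
the coefficients is multiplied by $2^k$ as well.

\begin{theorem}\label{thm:low}
Let $1\le c<k$ and $\ell\ge24k$ be integers. There is an MPS with $k$
quadratic equations, at most $k+2$ variables, critical depth $c$ and
$L\le\ell$, that has the following property. If $\epsilon\le1/2$, and R-DNM
with parameters $g$ and $h$ has error at most $\epsilon$, then
\[
\min\{2g,h\}\ge2^c\leps+\frac{2^k\ell}{12}.
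\]
For $c=k-1$ the system can be chosen with $q^*\le\one$.
\end{theorem}
\begin{proof}
Consider the equations
\[
x_0=\tfrac13,\qquad x_1=\tfrac12x_1^2+\tfrac32x_0,\qquad
x_i=\tfrac12x_i^2+\tfrac12x_{i-1}\quad(2\le i\le c).
\]
Their coefficients have total length $6c+4$. Each of $x_1,\dots,x_c$ forms a
critical SCC and has value $1$. We mark computed values with a tilde, and
put $e_i=1-\tilde x_i$ and $w=\min\{2g,h\}$.

The number $a=1-3\tilde x_0$ is a positive multiple of $2^{-h}$. The
equation solved for $x_1$ is $x_1=\frac12x_1^2+\frac12(1-a)$, whose LFP is
$1-\sqrt a$. Hence $e_1\ge2^{-h/2}$. A Newton step for this equation maps
$1-e$ to $1-\frac e2-\frac a{2e}$, so also $e_1\ge2^{-g}$. For $i\ge2$, the
equation solved for $x_i$ has LFP $1-\sqrt{e_{i-1}}$, so
$e_i\ge\sqrt{e_{i-1}}$. Altogether,
\begin{equation}\label{eq:chain}
e_c\ge2^{-w/2^c}.
\end{equation}
Put $s=\lceil\ell/6\rceil+2$.

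If $c=k-1$, add the equation $z=(1-p)\,z\,x_c+p$, with $p=2^{-s}$. Then $z$
forms a linear SCC of value $1$, and $L=6k+3s+1\le\ell$. The computed value
satisfies $\tilde z\le p/(p+(1-p)e_c)$. So $\tilde z\ge1-\epsilon$ implies
\[
e_c\le\frac{\epsilon p}{(1-\epsilon)(1-p)}\le4\epsilon p .
\]
By (\ref{eq:chain}), $w\ge2^{k-1}(\leps+s-2)$, which proves the claim in
this case.

If $c<k-1$, put $m=k-c-1$ and add instead
\[
y_0=2^s,\qquad y_j=y_{j-1}^2\quad(1\le j\le m),\qquad z=x_c\,y_m .
\]
The new SCCs are linear, and $L\le6k+s+2\le\ell$. Both $y_m$ and $z$ have
value $2^{s2^m}$, and the error in $z$ is at least $e_c2^{s2^m}$. If it is
at most $\epsilon$, then (\ref{eq:chain}) gives $w\ge2^c\leps+2^{k-1}s$.
\qed
\end{proof}

These systems have encoding size $O(\ell+k\log k)$. So when also
$\ell\ge k\log k$, the first family needs $\Omega(2^n(|P|+\leps))$
iterations and bits, and Theorem \ref{thm:prob} is tight in terms of $n$ and
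$|P|$ too. The second family has $\log q^*_{\max}\ge2^{k-c}\ell/12$, so the
bound on $|\log q^*_i|$ in Theorem \ref{thm:size} is attained up to a
constant factor.

\appendix

\section{Deferred Proofs}

For an SCC $S$, let $Q$ be the symmetric bilinear map such that $Q(x_S,x_S)$
is the part of $P_S$ of degree two in $x_S$. Its coefficients are
nonnegative constants, and $Q\ne0$ exactly when $S$ is nonlinear. Fix any
values $y$ for the variables in $D(S)$. Then $\hat P(z)=P_S(z,y)$ and its
Jacobian $\hat B$ satisfy
\begin{equation}\label{eq:taylor}
\begin{aligned}
\hat P(z+e)&=\hat P(z)+\hat B(z)e+Q(e,e),\\
\hat B(z+e)v&=\hat B(z)v+2Q(e,v).
\end{aligned}
\end{equation}

\subsection{Proof of Theorem \ref{thm:size}}

Fix an SCC $S$. By (\ref{eq:taylor}), substituting $x_S=q^*_S+w$ into
$x_S-P_S(x_S,q^*_{D(S)})$ gives
\[
\Phi_S(w)=(I-B_S)w-Q(w,w),\qquad w\in\mathbb C^S .
\]
If $S$ is not critical, then $0$ is a simple zero of $\Phi_S$.

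Suppose that $S$ is critical. By the Perron--Frobenius theorem, $1$ is a
simple eigenvalue of $B_S$, with positive left and right eigenvectors $u$
and $v$. Since $Q\ne0$, we have $u^TQ(v,v)>0$. Assume that $\Phi_S$ has
nonzero complex zeros $w_j\to0$. Passing to a subsequence, $w_j/\|w_j\|$
converges to some $w\ne0$. Dividing $\Phi_S(w_j)=0$ by $\|w_j\|$ and taking
the limit gives $(I-B_S)w=0$. So $w=\zeta v$ for some complex $\zeta\ne0$.
On the other hand, $u^T\Phi_S(w_j)=0$ says that $u^TQ(w_j,w_j)=0$. Dividing
by $\|w_j\|^2$ and taking the limit gives $\zeta^2u^TQ(v,v)=0$, a
contradiction. Hence $0$ is an isolated zero of $\Phi_S$. Its multiplicity
is at least $2$, because the Jacobian $I-B_S$ is singular.

Now define maps $\Psi^\sigma:\mathbb C^n\to\mathbb C^n$, for
$0\le\sigma\le1$, by
\[
\Psi^\sigma_S(x)=
x_S-P_S\bigl(x_S,\;q^*_{D(S)}+\sigma(x_{D(S)}-q^*_{D(S)})\bigr).
\]
Choose $r>0$ such that no $\Phi_S$ has a zero with $0<\|w\|\le r$. For every
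$\sigma$, the only zero of $\Psi^\sigma$ with $\|x-q^*\|\le r$ is $q^*$.
Indeed, proceed upwards in $H_P$: once $x_{D(S)}=q^*_{D(S)}$ is known, the
equations of $S$ read $\Phi_S(x_S-q^*_S)=0$. In particular, $q^*$ is an
isolated zero of $\Psi^1(x)=x-P(x)$.

The multiplicity of an isolated zero of a holomorphic map
$\mathbb C^n\to\mathbb C^n$ equals its local topological degree
\cite[Chapter 5]{AGV}. By homotopy invariance of the degree, $q^*$ has the
same multiplicity for $\Psi^1$ as for $\Psi^0$. Up to translation, $\Psi^0$
is the direct product of the maps $\Phi_S$, so its degree is the product of
theirs. This is at least $2^\nu$.

Finally, apply Lemma \ref{lem:gap} to $F_1,\dots,F_n$, with $\xi=q^*$ and
$G=x_i$. Here $\mathcal D=2^k$, and $\tau\le L$ by (\ref{eq:len}). This
gives $|\log q^*_i|\le2^{k-\nu}L$. \qed

\subsection{Proof of Theorem \ref{thm:scc}}

Write $D=D(S)$ and $\hat P(z)=P_S(z,y)$, and let $\hat B$ be the Jacobian of
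$\hat P$. We use (S3) through the following lemma.

\begin{lemma}\label{lem:ratio}
If $w\ge0$ satisfies $B_Sw\le2w$ or $w^TB_S\le2w^T$, then
$w_{\max}\le2^{2\omega}w_{\min}$.
\end{lemma}
\begin{proof}
Let $i,j\in S$, and apply the hypothesis along the edges of the path given
by (S3). There are fewer than $|S|\le\omega$ edges. In the first case we get
$w_i\ge2^{-2\omega}w_j$, and in the second $w_j\ge2^{-2\omega}w_i$. \qed
\end{proof}

\noindent{\bf Part 1.}
If $S$ is linear, then $\hat B$ is constant and $\rho(\hat B)<1$. One Newton
step gives $q'$, and rounding loses at most $2^{-h}$.

Let $S$ be nonlinear. We show that every iterate $z$ satisfies
$0\le z\le q'$ and $z<q^*_S$. This is true of $z=0$. If it is true of $z$,
then $\rho(\hat B(z))<1$ by Lemma \ref{lem:rho}. So $(I-\hat B(z))^{-1}$
exists and is nonnegative. By (\ref{eq:taylor}), every vector $x$ satisfies
\begin{equation}\label{eq:newton}
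(I-\hat B(z))(x-\N(z))=Q(x-z,x-z)+x-\hat P(x).
\end{equation}
Taking $x=q'$ shows that $\N(z)\le q'$. Taking $x=q^*_S$ shows that
$w=q^*_S-\N(z)\ge0$ satisfies
\[
w=\hat B(z)w+Q(q^*_S-z,q^*_S-z)+\bigl(q^*_S-\hat P(q^*_S)\bigr).
\]
All three terms on the right are nonnegative. Suppose that $w_i=0$, so that
all three vanish in coordinate $i$. Since $q^*_S-z>0$, the second term shows
that $P_i$ has no monomial of degree two in $x_S$. Since $q^*>0$, the third
shows that $y_j=q^*_j$ for every $j\in D$ that occurs in $P_i$. Thus row $i$
of $\hat B(z)$ equals row $i$ of $B_S$. The first term now shows that
$w_j=0$ for every successor $j\in S$ of $i$. By strong connectivity the same
reasoning applies to all of $S$, so $S$ is linear, a contradiction. Hence
$\N(z)<q^*_S$. Taking the maximum with $0$ and rounding down preserve both
upper bounds.

For the rate we use the halving argument of \cite{EKL}. Let $v$ be the right
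Perron vector of $B_S$ with $v_{\min}=1$. Then $\hat B(q')v\le B_Sv\le v$,
and $v_{\max}\le2^{2\omega}$ by Lemma \ref{lem:ratio}. Suppose that
$e=q'-z\le\lambda v$. Then
\[
Q(e,e)\le\lambda Q(e,v)=\tfrac\lambda2\bigl(\hat B(q')-\hat B(z)\bigr)v
\le\tfrac\lambda2\bigl(I-\hat B(z)\bigr)v .
\]
So $q'-\N(z)\le\frac\lambda2v$ by (\ref{eq:newton}). After rounding, the
error is at most $(\frac\lambda2+2^{-h})v$. By (S2) we can start with
$\lambda=2^\omega$. After $g\ge h-1$ iterations, the norm of the error is at
most
\[
(2^{\omega-g}+2^{1-h})\,2^{2\omega}\le2^{3\omega+2-h}\le2^{4\omega-h}.
\]

\noindent{\bf Part 2.}
Now put $e=q^*_S-q'\ge0$ and $\Delta=P_S(q',q^*_D)-P_S(q',y)\ge0$. Expanding
$P_S(q',q^*_D)$ around $q^*_S$ gives
\begin{equation}\label{eq:pert}
(I-B_S)e+Q(e,e)=\Delta .
\end{equation}
By (\ref{eq:len}), (S1) and (S2), each row $i\in S$ of $B(q^*)$ sums to at
most $2P_i(\one)2^\omega\le2^{3\omega}$. Since $B$ is monotone, it follows
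that
\begin{equation}\label{eq:Delta}
\|\Delta\|\le2^{3\omega}E .
\end{equation}
Both (\ref{eq:pert}) and (\ref{eq:Delta}) hold for every SCC.

Let $S$ be nonlinear. We have $Q(e,e)\le Q(q^*_S,e)\le\frac12B_Se$, so
(\ref{eq:pert}) implies $B_Se\le2e$. By Lemma \ref{lem:ratio}, every
coordinate of $e$ is at least $2^{-2\omega}\|e\|$. Let $u$ be the left
Perron vector of $B_S$ with $u_{\max}=1$. The same lemma gives
$u_{\min}\ge2^{-2\omega}$. Since $u^T(I-B_S)e\ge0$, multiplying
(\ref{eq:pert}) by $u^T$ gives
\[
u^TQ(e,e)\le u^T\Delta\le|S|\,2^{3\omega}E\le2^{4\omega}E .
\]
Some $P_i$ with $i\in S$ has a monomial of degree two in $x_S$, and its
coefficient is at least $2^{-\omega}$. So the left side is at least
$2^{-2\omega}\cdot2^{-\omega}\cdot2^{-4\omega}\|e\|^2$. Therefore
$\|e\|^2\le2^{11\omega}E$, which proves part 2.

\medskip
\noindent{\bf Part 3.}
If $S$ is not critical, then $(I-B_S)^{-1}\ge0$, and (\ref{eq:pert}) gives
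$e\le(I-B_S)^{-1}\Delta$. With (\ref{eq:Delta}), this is the first claim.

Suppose that $k_S=0$. Multiplying each row $i$ of $I-B_S$ by $N_i$ gives a
nonsingular integer matrix, so $|\det(I-B_S)|\ge2^{-L_S}$. Every cofactor of
$I-B_S$ has absolute value at most $\prod_{i\in S}(1+P_i(\one))\le2^{L_S}$.
Hence $\kappa_S\le|S|\,2^{2L_S}\le2^{3\omega}$.

Suppose instead that $S$ is linear and $k_S\ge1$. Then
$q^*_S=(I-B_S)^{-1}a$, where $a=P_S(0,q^*_D)\ge0$. Some $a_j$ is positive,
and then $a_j\ge2^{-3\omega}$ by (S1) and (S2). Let $w^T$ be any row of
$(I-B_S)^{-1}$. We have $w_ja_j\le w^Ta\le2^\omega$, so $w_j\le2^{4\omega}$.
Since $w^TB_S\le w^T$, Lemma \ref{lem:ratio} gives
$w_{\max}\le2^{6\omega}$. Hence
$\kappa_S\le|S|\,2^{6\omega}\le2^{7\omega}$. \qed

\subsection{Proof of Theorem \ref{thm:scale}}

\noindent{\bf Part 1.}
A nonzero entry in row $i$ of $B_S$ is at least $2^{-L_i-R}$ if equation $i$
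is quadratic, and at least $2^{-L_i}$ otherwise. A simple path uses each row
at most once. So $L_S+k_SR$ satisfies (S3), and it clearly satisfies (S1)
and (S2).

\medskip
\noindent{\bf Part 2.}
By part 1 we may assume $k_S\ge1$. Write $D=D(S)$. Condition (S1) is clear,
and (S2) follows from Theorem \ref{thm:size} for the subsystem on $S\cup D$.
We prove (S3).

Let $\nu'$ be the number of critical SCCs in $D$, and put
$A'=2^{k_D-\nu'}\ge1$. Since $\nu'\ge\nu_S-1$, we have $2^{k_S}A'\le2A_S$.
Theorem \ref{thm:size} for the subsystem on $D$ gives $q^*_j\ge2^{-A'L}$ for
all $j\in D$.

\smallskip
\emph{Trees.} For each $a\in S$, choose a monomial $\pi(a)$ of $P_a$ all of
whose variables become positive in the sequence $P^j(0)$ strictly before
$x_a$ does. Define a tree $T_a$ as follows. If $a\in D$, it is a single leaf
labelled $a$. If $a\in S$, its root is labelled $a$, and has one subtree
$T_b$ for each variable $x_b$ of $\pi(a)$, counted with multiplicity. No
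label repeats along a branch, so $T_a$ is finite. Let $\lambda_a$ be its
number of leaves.

Nodes with the same label are roots of disjoint subtrees, so each label
occurs at most $\lambda_a$ times in $T_a$. For $b\in S$, the value $q^*_b$
is at least the value at $q^*$ of $\pi(b)$, taken with its coefficient.
Applying this at every node of $T_a$ with a label in $S$ gives
\begin{equation}\label{eq:tree}
q^*_a\ge2^{-\lambda_a(L_S+A'L)}\ge2^{-2\lambda_aA'L}
\qquad(a\in S\cup D).
\end{equation}

\smallskip
\emph{Choice of the path.} Fix $i,j\in S$. Give an edge $(a,b)$ inside $S$
cost $0$ if $x_b$ occurs in $\pi(a)$, and cost $1$ otherwise. Let $U_t$ be
the set of vertices of $S$ that can be reached from $i$ at cost at most $t$,
and let $U_{-1}=\emptyset$. Let $r_t$ be the number of quadratic equations
in $U_t$. If $a\in U_t$, then every label of $T_a$ that lies in $S$ lies in
$U_t$. A branch of $T_a$ thus has at most $r_t$ nodes with two children, so
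\begin{equation}\label{eq:leaves}
\lambda_a\le2^{r_t}\qquad(a\in U_t\cup D).
\end{equation}

Take a simple path of minimum cost from $i$ to $j$. For each edge $(a,b)$ on
it, select a monomial of $P_a$ that contains $x_b$, choosing $\pi(a)$ if the
edge has cost $0$. If the selected monomial is linear, then
$(B_S)_{ab}\ge2^{-L_a}$. Otherwise it is a multiple of $x_bx_{b'}$ for some
$b'$, and $(B_S)_{ab}\ge2^{-L_a}q^*_{b'}$. We then call $b'$ the \emph{side
variable} of the edge. Let $\Lambda$ be the sum of $\lambda_{b'}$ over the
edges of the path that have a side variable. By (\ref{eq:tree}), the path
has weight at least $2^{-L_S-2\Lambda A'L}$.

\smallskip
\emph{The bound on $\Lambda$.} The vertices of the path that lie in
$U_t\setminus U_{t-1}$ form a segment. They are joined by edges of cost $0$,
and the segment is left by at most one edge, of cost $1$. Let $a$ be the
first vertex of the segment. The edges of cost $0$ follow a branch of $T_a$,
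and their side variables are roots of disjoint subtrees of $T_a$. By
(\ref{eq:leaves}), they contribute at most $2^{r_t}$ to $\Lambda$. A side
variable of the edge of cost $1$ lies in $U_{t+1}\cup D$, and contributes at
most $2^{r_{t+1}}$. If $r_t=r_{t-1}$, the segment contains no quadratic
equation and contributes nothing. Hence
\[
\Lambda\le\sum_{t:\;r_t>r_{t-1}}\bigl(2^{r_t}+2^{r_{t+1}}\bigr).
\]
In this sum the numbers $r_t$ are distinct and lie between $1$ and $k_S$.
So the terms $2^{r_t}$ add up to at most $2\cdot2^{k_S}-2$. Each term
$2^{r_{t+1}}$ other than the last is at most $2^{r_{t'}}$, where $t'$ is the
next index in the sum, and the last is at most $2^{k_S}$. So these terms add
up to at most $3\cdot2^{k_S}$. Thus $\Lambda\le5\cdot2^{k_S}-2$, and
\[
L_S+2\Lambda A'L\le10\cdot2^{k_S}A'L\le20A_SL .
\]
This proves (S3).

\medskip
\noindent{\bf Part 3.}
Here $k_S\ge1$. Let $G=\det(\partial F_i/\partial x_j)_{i,j\in S}$, an
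integer polynomial in the variables of $S\cup D$. Only the rows of quadratic
equations are non-constant, so $\deg G\le k_S$. By (\ref{eq:len}),
$\|G\|_1\le\prod_{i\in S}2\|F_i\|_1\le2^{2L}$. Moreover,
\[
G(q^*)=\det(I-B_S)\prod_{i\in S}N_i\ne0 .
\]
Apply Lemma \ref{lem:gap} to the subsystem on $S\cup D$. There
$\mathcal D=2^{\bar k_S}$, and the multiplicity of the LFP is at least
$2^{\nu_S}$ by Theorem \ref{thm:size}. We obtain
$|G(q^*)|\ge2^{-A_S(2L+k_SL)}\ge2^{-3k_SA_SL}$. Since
$\prod_{i\in S}N_i\le2^L$, it follows that
$|\det(I-B_S)|\ge2^{-4k_SA_SL}$.

The absolute values in row $i$ of $I-B_S$ sum to at most $2^{1+L_i+A_SL}$ if
equation $i$ is quadratic, and to at most $2^{1+L_i}$ otherwise. So every
cofactor has absolute value at most $2^{2L+k_SA_SL}\le2^{3k_SA_SL}$. By
Cramer's rule, $\kappa_S\le|S|\,2^{7k_SA_SL}\le2^{8k_SA_SL}$. \qed

\end{document}
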